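# The Loop-Decay Threshold of Cluster-Corrected Belief Propagation at Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cluster expansion around a belief propagation (BP) fixed point contracts a tensor network with exponentially small error, provided that a loop with $m$ edges contributes at most $e^{-cm}$ and $c$ is large enough. For simple graphs of maximum degree $\Delta$, Midha and Zhang gave the sufficient condition $c>\log(2(\Delta-1))+\frac12$. We show that, as $\Delta\to\infty$, the worst-case threshold is
$$\log(\gamma\Delta)+O(\Delta^{-1/4}),\qquad \gamma=\max_{t>0}\frac{2\log(e^t-t)}{t^2}\approx1.1148 .$$
For large $\Delta$ and $c$ above this window, the expansion converges exponentially at every bond dimension, and the BP error per site is $O(1/\Delta)$. Below the window, the expansion diverges for a nonnegative network of bond dimension two, and approximating the contraction of complex networks is #P-hard. We also give an explicit sufficient condition that improves the earlier one for every $\Delta\ge3$.

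## I. Introduction

Tensor network contraction underlies much of the classical simulation of quantum systems, and it is intractable in general. Belief propagation (BP) replaces the environment of each tensor by a product of messages. This is cheap on graphs of bounded degree and exact on trees [4]. On other graphs, the error is a sum of corrections $Z_l$ indexed by subgraphs without leaves, called generalized loops [5, 6].

Midha and Zhang [1] turned this sum into a cluster expansion for the logarithm of the contraction. Their main theorem assumes that $|Z_l|\le e^{-c|l|}$ with
$$c>c_0=\log(2(\Delta-1))+\tfrac12 .$$
It concludes that truncation at order $m$ has error at most $ne^{-(c-c_0)(m+1)}$ on $n$ sites. The threshold therefore decides both which networks are covered and the exponent in the running time.

In this work we ask how much loop decay is really needed. We make three contributions.

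1. We lower the threshold for every $\Delta\ge3$.
2. We determine the optimal threshold up to an additive error that vanishes as $\Delta\to\infty$. It is $\log\Delta+0.1087\ldots+o(1)$.
3. We show that, to the same accuracy, this is where approximate contraction of complex networks becomes #P-hard.

One might have expected the answer $\log\Delta+o(1)$, which is what counting cycles suggests. Branched loops are exponentially more numerous, however, and they cause a first-order transition while the BP fixed point is still linearly stable. Our main technical result is that, at large degree, no graph makes this happen earlier than the complete graph.

### A. Comparison with existing work

The proof in Ref. [1] combines the Kotecký–Preiss criterion [7] with a count of all connected subgraphs. That count is taken there to be $(\Delta-1)^m$, whereas the correct general growth rate is about $e\Delta$ [8]. Repairing the count in this way would raise $c_0$ by about one. We compare with the smaller, stated value of $c_0$, and our proofs do not rely on it. Subsequent work applies the criterion to correlation functions [2] and verifies it for strongly injective states [3]. To our knowledge, the optimal threshold has not been identified before.

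Macris and Vuffray [9] applied polymer expansions to the loop series of graphical codes. The closest asymptotically sharp result is due to Patel, Regts and Stam [10], who obtained the zero-free radius $(1-o(1))/(\Delta-1)$ for the zero-field Ising model. The loops of that model are Eulerian and can be counted as closed walks. Theorem III.2 shows that their radius does not extend to general tensor networks.

We use several known techniques:

- the inductive form of the Gruber–Kunz criterion [11], with Shearer's reduction of the degree by one [12];
- a greedy construction in the style of graph containers [13];
- Kesten's method of counting animals through disjoint percolation events [14];
- a Hubbard–Stratonovich transformation;
- for hardness, the principle that zeros yield gadgets [15], and interval bisection as in Ref. [16].

The new ingredient is a decomposition of loops that lets these tools be combined with no loss at leading order.

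### B. Organization

Section II fixes notation. Section III explains the constant $\gamma$ and states the convergence and divergence theorems. Section IV gives the algorithmic consequences, and Section V lists open questions. All proofs are in the Supplementary Material.

## II. Belief Propagation

### A. Tensor networks and fixed points

Let $G=(V,E)$ be a finite simple graph with $n$ vertices and maximum degree at most $\Delta$. Each vertex $v$ carries a complex tensor $T_v$ with one index per incident edge. A BP fixed point assigns a vector $\mu_{v\to w}$ to each directed edge, such that contracting $T_v$ with all incoming messages except $\mu_{w\to v}$ gives a multiple of $\mu_{v\to w}$.

As in Ref. [1], we assume that a fixed point is given and that the network is *normalized* by it. This means that the two messages on each edge contract to one, and that each tensor contracted with all its incoming messages equals one. The BP estimate of the full contraction $\mathcal Z$ is then one.

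### B. Loop series expansion

A *loop* $l$ is a connected subgraph in which every vertex has degree at least two. We write $|l|$ for its number of edges and $V(l)$ for its vertex set, so $|V(l)|\le|l|$.

The correction $Z_l$ is the contraction with the rank-one projector $\mu_{v\to w}\otimes\mu_{w\to v}$ inserted on each edge outside $l$, and the complementary projector on each edge of $l$. The loop series [1, 5, 6] is the identity
$$\mathcal Z=\sum_\Gamma\prod_{l\in\Gamma}Z_l, \tag{1}$$
where $\Gamma$ runs over sets of vertex-disjoint loops, including the empty set.

**Definition II.1 (Loop decay).** A normalized network has *$c$-decay* if $|Z_l|\le e^{-c|l|}$ for every loop $l$.

## III. Cluster expansion

### A. Physical intuition behind the threshold

The following picture is heuristic. Give each edge of the complete graph on $\Delta$ vertices a weight $\lambda$, and decouple the edges with a Gaussian field $t$. A vertex may have any degree except one, so it contributes
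$$g(t)=\sum_{k\neq1}\frac{t^k}{k!}=e^t-t .$$
The loop series then behaves like $\int e^{-t^2/2\lambda}g(t)^\Delta\,dt$, and BP corresponds to $t=0$. This point is a local maximum while $\lambda\Delta<1$. It is the global maximum only while $\lambda\Delta\le1/\gamma$, where
$$\gamma=\max_{t>0}\frac{2\log g(t)}{t^2}. \tag{2}$$

The ratio in (2) tends to $1$ at zero and to $0$ at infinity, and it exceeds $1$ at $t=1$. Hence the maximum is attained and $\gamma>1$. Numerically, $\gamma\approx1.1148$, attained at $t\approx0.64$.

### B. Formal statement

A *cluster* $\mathbf W$ is a nonempty multiset of loops. Counting multiplicities, let $n_{\mathbf W}$ be its number of loops, $|\mathbf W|$ their total number of edges, and $Z_{\mathbf W}$ the product of their corrections. The Ursell function $\phi(\mathbf W)$ is the coefficient of $Z_{\mathbf W}$ in the formal logarithm of (1). It vanishes unless the cluster is connected. The expansion and its truncation are
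$$\mathcal F=\sum_{\mathbf W}\phi(\mathbf W)Z_{\mathbf W},\qquad \tilde F_m=\sum_{|\mathbf W|\le m}\phi(\mathbf W)Z_{\mathbf W}.$$
If the series converges absolutely, then $e^{\mathcal F}=\mathcal Z$. In particular, $\mathcal Z\ne0$.

For $\Delta\ge3$, define
$$\tau=(\Delta-1)^{-1/(\Delta-2)},\qquad e^{-c_1}=\frac1\tau\left[\left(\frac{1+2\tau}{1+\tau}\right)^{1/(\Delta-1)}-1\right]. \tag{3}$$

**Theorem III.1 (Convergence).** There are absolute constants $A,A',\Delta_0$ with the following property. Consider a normalized network with $c$-decay, of any bond dimension, on a simple graph with $n$ vertices and maximum degree at most $\Delta$.

**(a)** If $\Delta\ge3$ and $c\ge c_1$, the expansion converges absolutely, and for all $m\ge0$,
$$|\mathcal F-\tilde F_m|\le n\,e^{-(c-c_1)(m+1)}.$$

**(b)** If $\Delta\ge\Delta_0$ and $c\ge c_2:=\log(\gamma\Delta)+A\Delta^{-1/4}$, the expansion converges absolutely, and for all $m\ge0$,
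$$|\mathcal F-\tilde F_m|\le \frac{A'n}{\Delta}\,e^{-(c-c_2)(m+1)}.$$

We will check that $c_1\le\log(\frac52(\Delta-1))<c_0$, so part (a) strengthens the theorem of Ref. [1] at every degree $\Delta\ge3$.

| Threshold | $\Delta=3$ | $\Delta=4$ | $\Delta=6$ | $\Delta\to\infty$ |
|---|---|---|---|---|
| Stated in Ref. [1] | 1.886 | 2.292 | 2.803 | $\log\Delta+1.193$ |
| Theorem III.1 | 1.173 | 1.662 | 2.261 | $\log\Delta+0.109$ |

The constant $\gamma$ in part (b) cannot be lowered.

**Theorem III.2 (Divergence).** Let $\Delta$ be sufficiently large, and let
$$c<c_3:=\log(\gamma\Delta)-(A+3)\Delta^{-1/4}.$$
There is a normalized network with $c$-decay, maximum degree at most $\Delta$, bond dimension two and nonnegative entries for which the sequence $\tilde F_m$ is unbounded.

Let $c_*(\Delta)$ be the infimum of all $c$ for which $c$-decay guarantees absolute convergence at maximum degree $\Delta$. The two theorems give
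$$c_*(\Delta)=\log(\gamma\Delta)+O(\Delta^{-1/4}).$$

### C. Toy example

The network in Theorem III.2 is simple to describe. On the complete graph $K_q$, take binary indices $\sigma$, write $|\sigma|$ for their sum, and fix a square root of $\lambda\in\mathbb C$. Set
$$T_v(\sigma)=\begin{cases}0,&|\sigma|=1,\\ \lambda^{|\sigma|/2},&\text{otherwise.}\end{cases} \tag{4}$$
The all-zero entry is one, and the entries with a single $1$ vanish. Any network with these two properties is normalized by the fixed point $\mu=(1,0)$.

Here $Z_l=\lambda^{|l|}$. The contraction is the polynomial $P_q(\lambda)$ that counts, by number of edges, the graphs on $q$ labelled vertices with no vertex of degree one. The truncation $\tilde F_m$ is the Taylor polynomial of $\log P_q$ of order $m$.

Take $q=\Delta\to\infty$ with $\lambda\Delta>0$ fixed. If $\lambda\Delta<1/\gamma$, the BP error per site is $O(1/\Delta)$ by Theorem III.1(b). If $\lambda\Delta>1/\gamma$, it stays bounded away from zero by Lemma S7. Linearizing the BP update shows that the fixed point remains stable as long as $(\Delta-2)\lambda<1$, so local stability does not detect this failure.

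## IV. Algorithms

Fix $\Delta$, the bond dimension, and a value of $c$ strictly above an applicable threshold in Theorem III.1. Given the fixed point, $\tilde F_m$ can be computed with $\mathrm{poly}(n)\,e^{O(m)}$ arithmetic operations [1, 17]. Taking $m=O(\log(n/\epsilon))$ gives $\mathcal Z$ to relative error $\epsilon$ at cost polynomial in $n/\epsilon$.

Below the threshold, the obstruction applies to every contraction method.

**Theorem IV.1 (Hardness).** Fix a sufficiently large $\Delta$ and $c<c_3$. For normalized networks with $c$-decay, maximum degree at most $\Delta$ and bond dimension two, approximating $|\mathcal Z|$ within a factor of two is #P-hard under Turing reductions. This holds with the fixed point given and with entries from a fixed finite set of complex algebraic numbers.

## V. Discussion

At large degree, convergence of the cluster expansion and tractability of contraction share one asymptotic worst-case threshold. It is the same for every bond dimension of at least two.

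Our results do not give the exact threshold at a fixed degree or on a particular lattice, and we have not optimized $A$, $\Delta_0$ or the exponent $1/4$. The hardness proof uses cancellations, so it leaves open the computational threshold for nonnegative networks and for norm networks of quantum states.

# Supplementary Material

## S-I. Convergence via Vertex Deletion

### A. A convergence criterion

We use the classical sign property of hard-core polymer models, $(-1)^{n_{\mathbf W}-1}\phi(\mathbf W)\ge0$; see Sec. 2 of Scott and Sokal [12].

Fix $x>0$ and $b>1$. For $v\in X\subseteq V$, put
$$R(X,v)=\sum_{l:\ v\in V(l)\subseteq X}x^{|l|}\,b^{|V(l)|-1}.$$

**Lemma S1 (Vertex deletion).** Suppose that $R(X,v)<1$ always, and that $R(X,v)\le1-1/b$ whenever $v$ has a neighbor outside $X$. For any ordering $v_1,\dots,v_n$ of $V$, with $X_i=\{v_i,\dots,v_n\}$,
$$M:=\sum_{\mathbf W}|\phi(\mathbf W)|\,x^{|\mathbf W|}\le-\sum_i\log\bigl(1-R(X_i,v_i)\bigr).$$
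Consequently, if $|Z_l|\le(xe^{-d})^{|l|}$ with $d\ge0$, the expansion converges absolutely and $|\mathcal F-\tilde F_m|\le Me^{-d(m+1)}$.

*Proof.* Let $\Xi_X(z)$ be the sum (1), restricted to loops inside $X$, with weights $-z^{|l|}$. Then
$$\Xi_X=\Xi_{X-v}-\sum_{l:\ v\in V(l)\subseteq X}z^{|l|}\,\Xi_{X\setminus V(l)}.$$
We show by induction on $|X|$ that, for $|z|\le x$,
$$\Xi_X\ne0\qquad\text{and}\qquad|\Xi_X/\Xi_{X-v}-1|\le R(X,v).$$

The induction starts from $\Xi_\emptyset=1$. To pass from $X-v$ to $X\setminus V(l)$, delete the other vertices of $l$ one at a time, each adjacent to a vertex already deleted. By induction, each deletion multiplies $|\Xi|$ by at most $b$. The recursion now gives the ratio bound, and $R(X,v)<1$ gives $\Xi_X\neq0$.

Thus $-\log\Xi_V$ is analytic on a neighborhood of the disk $|z|\le x$. By the sign property, its Taylor series is $\sum|\phi(\mathbf W)|z^{|\mathbf W|}$. Telescoping over the sets $X_i$ at $z=x$ bounds $M$. The last claim follows from $|Z_{\mathbf W}|\le x^{|\mathbf W|}e^{-d|\mathbf W|}$. ∎

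### B. An explicit bound for every degree

In this subsection, let $x=e^{-c_1}$, $b=1+\tau$ and $h=\tau/(1+\tau)$. Then $\frac12\le\tau<1$ and
$$bh=\tau,\qquad h=1-1/b,\qquad(1+\tau x)^{\Delta-1}=1+h .$$

The function $j\mapsto\log(j\tau^{j-1})$ is concave and vanishes at $j=1$ and $j=\Delta-1$. Hence
$$j\tau^{j-1}\ge1\quad(1\le j\le\Delta-1),\qquad \omega:=\frac1{\Delta\tau^{\Delta-1}}=\frac{\Delta-1}{\Delta\tau}\ge1. \tag{5}$$

For the induction, we allow a graph to have open legs, which count towards degrees. A *branch at $u$* is a connected subgraph containing $u$, together with some open legs at its vertices, in which $u$ has degree at least one and every other vertex has degree at least two. Its weight is
$$x^{\#\text{edges}}\,(\tau x)^{\#\text{legs}}\,b^{\#\text{vertices}-1}.$$

**Lemma S2 (Weight of branches).** If all degrees are at most $\Delta$, the branches at $u$ have total weight at most $7/9$. If also $\deg u\le\Delta-1$, their total weight is at most $h$.

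*Proof.* We prove the second claim by induction on the number of vertices. A branch is a nonempty collection of pieces. Each piece is either a leg at $u$, or a component of the branch minus $u$ together with its legs and its $j\ge1$ edges to $u$. The weight is a product over pieces.

For a piece of the second kind, mark one of its $j$ edges $e=uw$, and divide its weight equally among the $j$ markings. Delete $u$ and $e$ from the graph, leaving the other edges at $u$ as open legs. The marked piece becomes a branch at $w$, and $w$ now has degree at most $\Delta-1$. For fixed $e$ this map is injective. The weight of the marked piece equals the weight of the new branch times $xb/(j\tau^{j-1})$.

By (5) and induction, the pieces marked at $e$ have total weight at most $xbh=\tau x$. A leg also has weight $\tau x$, and different pieces have different marks. The total is therefore at most $(1+\tau x)^{\deg u}-1\le h$.

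If $\deg u=\Delta$, at most one piece can have $j=\Delta$, which costs one extra factor $\omega$. Using $\tau x\le h/(\Delta-1)$ and $h\le\frac12$, the total is at most
$$\omega\bigl(h+\tau x(1+h)\bigr)\le\frac{\Delta+1/2}{\Delta(1+\tau)}\le\frac79 .\qquad∎$$

*Proof of Theorem III.1(a).* A loop through $v$ inside $X$ is a branch at $v$ in $G[X]$, so Lemma S2 verifies the hypotheses of Lemma S1.

Order each component of $G$ so that every vertex but the first has an earlier neighbor. A component with $k\ge3$ vertices contributes at most $\log\frac92+(k-1)\log2\le k$ to the bound on $M$. Smaller components contribute nothing. Hence $M\le n$, and we take $d=c-c_1$. ∎

The inequality $\log(1+h)\ge2h/(2+h)$ gives
$$(\Delta-1)x\ge\frac{\log(1+h)}\tau\ge\frac2{2+3\tau}\ge\frac25 ,$$
which is the comparison with $c_0$ stated in Section III.

## S-II. Counting Loops at Large Degree

From now on, $\Delta$ is sufficiently large and all implied constants are absolute. Set
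$$\delta=\Delta^{-1/4},\qquad\kappa=\delta\Delta,\qquad y=\frac{1-\delta^2}{\gamma},\qquad x=\frac y\Delta .$$
Since $y\le1/\gamma<1$, we have $\sum_kky^k=O(1)$.

**Proposition S3 (Number of loops).** There is an absolute constant $A_0$ such that, for every graph of maximum degree at most $\Delta$ and every vertex $v$,
$$\sum_{l:\ v\in V(l)}\left(\frac{e^{-A_0\delta}}{\gamma\Delta}\right)^{|l|}=O(1/\Delta).$$

We split each loop into three parts. A *skeleton* locates the region where the loop is dense, a *core* branches only inside that region, and *ears* make up the rest. Only the estimate for cores needs the value of $\gamma$.

Throughout, $l$ is a loop through $v$ with $m$ edges and vertex set $S$, and $r=\lfloor m/\kappa\rfloor$. All arbitrary choices are fixed once for each $l$.

### A. The skeleton

For $J\subseteq V$, let $D$ consist of $J$ and its neighbors in $G$. Start with $J=\emptyset$. While some vertex of $G$ has more than $\kappa$ neighbors in $S\setminus D$, add that vertex to $J$. At the end, $|J|\le r$, $|D|\le(\Delta+1)r$, and
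$$\text{every vertex of }G\text{ has at most }\kappa\text{ neighbors in }S\setminus D. \tag{6}$$

Add to $l$ all edges of $G$ incident with $J$. The resulting graph is connected, because each vertex of $J$ has a neighbor in $S$. Let $Y$ be a connected subgraph of it that contains $J\cup\{v\}$ and has the fewest edges. Put
$$U=V(Y)\subseteq S\cup D,\qquad Q=E(Y)\cap E(l).$$
The *skeleton* of $l$ is $\Sigma=(J,Y,Q)$. It determines $D$ and $U$.

**Lemma S4 (Skeletons).** We have $|U\cap D|\le7r$. The distinct skeletons of the loops through $v$ with $m$ edges satisfy $\sum_\Sigma x^{|Q|}\le\Delta^{O(r)}$.

*Proof.* If $r=0$, there is only one skeleton, with $U=\{v\}$ and $D=Q=\emptyset$. Assume $r\ge1$.

By minimality, $Y$ is a tree whose leaves lie in $J\cup\{v\}$. Call a vertex a *node* if it lies in $J\cup\{v\}$ or has degree at least three in $Y$. There are at most $2r+1$ nodes, and they cut $Y$ into at most $2r$ paths, called *segments*.

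Suppose an interior vertex $u$ of a segment lies in $D$. Then $u$ is adjacent to some $w\in J$. Deleting $u$ would split $Y$ into two parts. Replace the portion of the segment that leads from $u$ into the part containing $w$ by the edge $uw$. The result is connected and contains all nodes, so by minimality the replaced portion was a single edge. Each segment therefore has at most two interior vertices in $D$, and $|U\cap D|\le6r+1\le7r$.

An edge of $Y$ outside $Q$ touches $J$, so it is an end edge of its segment. A skeleton with $s$ segments is therefore specified by:

- a plane tree with $s$ edges, rooted at $v$ (at most $4^s$ choices);
- the set of nodes that lie in $J$ (at most $2^{s+1}$ choices);
- the end edges missing from $Q$ (at most $4^s$ choices);
- a walk in $G$ for each segment.

A segment of length $k$ allows at most $\Delta^k$ walks and contributes at most $x^{k-2}$. Hence
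$$\sum_\Sigma x^{|Q|}\le\sum_{s\le2r}2\left(\frac{32\,y}{x^2(1-y)}\right)^s\le\Delta^{O(r)} .\qquad∎$$

### B. Removing ears

Fix a skeleton. A *core* is an edge set $H$ of $G$ such that:

- no vertex outside $U$ has degree one in $H$;
- every vertex outside $D$ has degree zero or two in $H$;
- every cycle of $H$ meets $D$.

A *trail* is a directed walk of positive length with no repeated edge. An *ear of a vertex set $X$* is a trail $w_0,\dots,w_k$ in $G$ with
$$w_0\in X,\qquad w_k\notin D,\qquad w_k\in X\cup\{w_0,\dots,w_{k-1}\}.$$
An ear of $X$ is also an ear of every larger set.

**Lemma S5 (Decomposition).** The edge set of $l$ is a disjoint union of $Q$, a core $H$, and trails $p_1,\dots,p_j$, where each $p_i$ is an ear of $U\cup V(H)\cup V(p_1)\cup\dots\cup V(p_{i-1})$.

*Proof.* Start with $H=E(l)\setminus Q$. No vertex outside $U$ has degree one in $H$. Since $l$ is connected and $v\in U$, every component of $H$ meets $U$.

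Call a vertex $w\notin D$ *bad* if $\deg_Hw\ge3$, or if $w\in U$ and $\deg_Hw\ge1$. Given a bad vertex $w$ and an edge $e\in H$ at $w$, walk from $w$ along $e$, deleting each edge as it is traversed. Continue as long as the current vertex is outside $U$ and has exactly one remaining edge. Let $H'$ be what is left.

During this walk, only the current vertex can be outside $U$ and have degree one. So a vertex outside $U$ still has an edge when the walk arrives at it. It follows that the walk stops in $U\cup V(H')$, and that no vertex outside $U$ has degree one in $H'$.

Moreover, either $w\in U\cup V(H')$, or at least three edges at $w$ were deleted, in which case the walk revisited $w$. In both cases the reversed walk is an ear of $U\cup V(H')$.

We apply this operation in two phases.

*Phase 1.* Suppose $H$ has a cycle that avoids $D$. Its component meets $U$, so the cycle contains a vertex of $U$ or a vertex of degree at least three. That vertex is bad. Apply the operation there, with $e$ on the cycle. Deleting $e$ disconnects nothing, and the later deletions only remove leaves outside $U$. Hence every component still meets $U$. Repeat until every cycle meets $D$.

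*Phase 2.* Apply the operation at any bad vertex until none remains. Deletions create no cycles, so the final $H$ is a core.

List the ears in the reverse order of their removal. ∎

We next bound the total weight of the ears. Fix $\Sigma$ and $H$. Declare each trail $p$ of $G$ *open*, independently, with probability $x^{|p|}/(1+x^{|p|})$. Let $X^*$ be the smallest set that contains $U\cup V(H)$ and contains the vertices of each of its own open ears.

For a loop $l$ with this skeleton and core, put $X_l=U\cup S$. Let $\mathcal E_l$ be the event that the open ears of $X_l$ are exactly $p_1,\dots,p_j$.

On $\mathcal E_l$ we have $X^*=X_l$. Indeed, Lemma S5 gives $X_l\subseteq X^*$, and $X_l$ contains the vertices of all its open ears. Thus $l$ is the union of $Q$, $H$ and the open ears of $X^*$. The open trails determine $l$, so the events $\mathcal E_l$ are pairwise disjoint, even for loops of different sizes.

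We have $X_l\setminus D=S\setminus D$ and $|X_l|\le m+7r\le8m$. By (6), the set $X_l$ has at most $8m\Delta^{k-1}(\kappa+k)$ ears of length $k$. Therefore
$$\sum_{p\text{ ear of }X_l}x^{|p|}\le\frac{8m}\Delta\sum_{k\ge1}(\kappa+k)y^k\le C\delta m$$
for an absolute constant $C$. It follows that
$$\Pr(\mathcal E_l)=x^{m-|Q|-|H|}\prod_{p\text{ ear of }X_l}\frac1{1+x^{|p|}}\ \ge\ x^{m-|Q|-|H|}\,e^{-C\delta m}. \tag{7}$$
By disjointness, the loops with $m$ edges, skeleton $\Sigma$ and core $H$ satisfy
$$\sum_l x^m\le x^{|Q|+|H|}\,e^{C\delta m}. \tag{8}$$

### C. A Gaussian bound on cores

**Lemma S6 (Cores).** For each skeleton in Lemma S4, the sum over all cores satisfies $\sum_Hx^{|H|}\le e^{O(r\sqrt\Delta)}$.

*Proof.* If $D=\emptyset$, the only core is empty. Otherwise, cut a core at the vertices of $D$. It falls into *strands*, which are paths or cycles that start and end in $D$ and have no other vertex in $D$.

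For $u,w\in D$, let $B_{uw}$ be the sum of $x^{|p|}$ over all walks $p$ in $G$ of positive length from $u$ to $w$ with no interior vertex in $D$. The matrix $B$ is symmetric, and
$$0\le B_{uw}\le\sum_{k\ge1}x^k\Delta^{k-1}=O(1/\Delta).$$

None of these walks from $u$ is an initial part of another. They are therefore disjoint events for a simple random walk started at $u$, which gives $\sum_p\Delta^{-|p|}\le1$. Since $x^{|p|}\le y\Delta^{-|p|}$, every row sum of $B$ is at most $y$. The eigenvalues $\theta_i$ of $B$ thus satisfy
$$|\theta_i|\le y,\qquad\sum_i\theta_i^2=\sum_{u,w}B_{uw}^2=O(|D|/\Delta)=O(r),\qquad\sum_i|\theta_i|=O(r\sqrt\Delta), \tag{9}$$
where the last bound follows from Cauchy–Schwarz.

Each strand is traversed by two of the walks, one in each direction, and a core is determined by its set of strands. Hence, coefficient by coefficient in variables $(z_u)_{u\in D}$,
$$\sum_Hx^{|H|}\prod_{u\in D}z_u^{\deg_Hu}\ \le\ \exp\bigl(\tfrac12z^{\mathsf T}Bz\bigr).$$

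Write $B=\Omega\,\mathrm{diag}(\theta)\,\Omega^{\mathsf T}$ with $\Omega$ real orthogonal. Let $\xi_i$ be independent real standard Gaussians, and put $\varphi_u=\sum_i\Omega_{ui}\sqrt{\theta_i}\,\xi_i$, using imaginary roots for negative eigenvalues. Then
$$\mathbb E\,e^{z\cdot\varphi}=e^{z^{\mathsf T}Bz/2},\qquad\sum_u|\varphi_u|^2=\sum_i|\theta_i|\xi_i^2 .$$
So the coefficient of $\prod_u z_u^{d_u}$ is at most $\mathbb E\prod_u|\varphi_u|^{d_u}/d_u!$.

Sum over all $(d_u)$ with $d_u\ne1$ for $u\notin U$. For $t\ge0$ we have $g(t)\le e^{\gamma t^2/2}$ by (2), and also $e^t\le e^{1/2}e^{\gamma t^2/2}$. Therefore
$$\sum_Hx^{|H|}\le\mathbb E\prod_{u\in D\setminus U}g(|\varphi_u|)\prod_{u\in D\cap U}e^{|\varphi_u|}\le e^{7r/2}\prod_i(1-\gamma|\theta_i|)^{-1/2}.$$

Finally, $\gamma|\theta_i|\le1-\Delta^{-1/2}$, and $-\log(1-s)\le s+\sqrt\Delta\,s^2$ for $0\le s\le1-\Delta^{-1/2}$. The lemma follows from (9). ∎

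### D. Completing the count

*Proof of Proposition S3.* Let $N_m$ be the number of loops through $v$ with $m$ edges. Sum (8) over cores and skeletons. Since $r\sqrt\Delta\le\delta m$, Lemmas S4 and S6 give
$$N_mx^m\le e^{C'\delta m}$$
for an absolute constant $C'\ge C$.

If $m<\kappa$, then $U=\{v\}$ and $D=Q=H=\emptyset$. The event $\mathcal E_l$ then forces some ear of $\{v\}$ to be open, which has probability at most $\sum_kk\Delta^{k-1}x^k=O(1/\Delta)$. By disjointness and (7),
$$\sum_{m<\kappa}N_mx^me^{-C\delta m}=O(1/\Delta).$$

Combining the two bounds and using $\delta\kappa=\sqrt\Delta$, we obtain
$$\sum_mN_m\bigl(xe^{-(C'+1)\delta}\bigr)^m\le O(1/\Delta)+\sum_{m\ge\kappa}e^{-\delta m}=O(1/\Delta).$$
As $x\ge e^{-\delta}/(\gamma\Delta)$, we may take $A_0=C'+2$. ∎

*Proof of Theorem III.1(b).* Set $A=A_0+1$. Apply Lemma S1 with $e^{-c_2}$ in place of $x$ and with $b=e^\delta$. Since $|V(l)|\le|l|$, Proposition S3 gives $R(X,v)=O(1/\Delta)$, which is less than $1-e^{-\delta}$ for large $\Delta$. Hence $M=O(n/\Delta)$, and we take $d=c-c_2$. ∎

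## S-III. Divergence and Hardness

### A. A zero of the toy example

We use the following theorem of McKay [18]. If a degree sequence $(d_i)$ has even sum $2L\to\infty$ and $\max_i d_i=o(L^{1/4})$, the number of labelled simple graphs with these degrees is
$$\frac{(2L-1)!!}{\prod_id_i!}\,e^{-\nu-\nu^2+o(1)},\qquad\nu=\frac1{4L}\sum_id_i(d_i-1).$$

**Lemma S7 (Dense phase).** Let $t$ attain the maximum in (2). Uniformly in $\lambda>0$,
$$\log P_\Delta(\lambda)\ge\frac{t^2}2\left(\gamma\Delta-\frac1\lambda\right)-O(\log^2\Delta).$$

*Proof.* Draw $d_1,\dots,d_\Delta$ independently, with $\Pr(d_i=k)=t^k/(k!\,g(t))$ for $k\ne1$. With probability $\frac12-o(1)$, their sum is an even number $2L=\Theta(\Delta)$ and $\max_i d_i\le\log\Delta$.

For such a sequence, $\nu=O(\log\Delta)$, and Stirling's formula gives $(2L-1)!!\ge(2L/e)^L$. Its contribution to $P_\Delta(\lambda)$ is therefore at least
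$$e^{-O(\log^2\Delta)}\,\Pr(d_1,\dots,d_\Delta)\,g(t)^\Delta\left(\frac{2L\lambda}{et^2}\right)^L .$$
The last factor is at least $e^{-t^2/2\lambda}$, its minimum over real $L>0$. Sum over the sequences and use $g(t)=e^{\gamma t^2/2}$. ∎

**Lemma S8 (A nearby zero).** For sufficiently large $\Delta$, the polynomial $P_\Delta$ has a zero $\lambda_0$ with $|\lambda_0|\le e^{-c_3}$.

*Proof.* Suppose not. Then $f(z)=\log P_\Delta(z/(\gamma\Delta))$, with $f(0)=0$, is analytic for $|z|\le e^{(A+3)\delta}$. On this disk $\operatorname{Re}f\le\Delta$, because $|P_\Delta(\lambda)|\le(1+|\lambda|)^{\Delta^2/2}$. The Borel–Carathéodory inequality gives
$$|f(z)|\le\frac{2\Delta}{e^\delta-1}\le2\Delta^{5/4}\qquad\text{for }|z|=e^{(A+2)\delta}.$$

On $|z|=e^{-A\delta}$, Theorem III.1(b) with $n=\Delta$ and $m=0$ gives $|f(z)|=O(1)$. The geometric mean of the two radii is $e^\delta$. Hadamard's three-circles theorem therefore gives $|f(e^\delta)|=O(\Delta^{5/8})$.

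But Lemma S7 gives $f(e^\delta)=\Omega(\delta\Delta)=\Omega(\Delta^{3/4})$, a contradiction. ∎

*Proof of Theorem III.2.* Take the network (4) on $K_\Delta$ with $\lambda=e^{-c}$. It is nonnegative and has $c$-decay. The Taylor series of $\log P_\Delta$ has radius of convergence at most $|\lambda_0|<\lambda$. Its terms at $\lambda$ are therefore unbounded, and so are its partial sums $\tilde F_m$. ∎

### B. Proof of Theorem IV.1

**A gadget that pins an index.** Let $q\le\Delta$ be least with $P_q(\lambda_0)=0$. Since $P_1=P_2=1$, we have $q\ge3$, and $\alpha:=P_{q-1}(\lambda_0)\ne0$.

Take the network (4) on $K_q$ at $\lambda_0$, and give one vertex $u$ an extra leg:
$$T_u(\sigma,0)=T_u(\sigma),\qquad T_u(\sigma,1)=T_u(\sigma)\,\mathbf 1[\sigma\ne0].$$
This gadget contracts to the vector $(P_q(\lambda_0),\,P_q(\lambda_0)-P_{q-1}(\lambda_0))=(0,-\alpha)$.

**Embedding an arbitrary network.** Consider a network with $N$ tensors $f_w$ on a simple graph of maximum degree three, with binary indices, entries in $\{0,\pm1\}$, and contraction $\mathcal Z'$. Fix a rational number $0<\eta\le e^{-c_3(\Delta^2+5)}$.

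Attach two gadgets to each vertex $w$, and set
$$T_w(\sigma,1,1)=\eta f_w(\sigma),\qquad T_w(0,0,0)=1,$$
with all other entries zero. The new network has maximum degree at most $\Delta$ and is normalized by $\mu=(1,0)$. Its entries lie in a fixed finite set of algebraic numbers, and
$$\mathcal Z=(\eta\alpha^2)^N\mathcal Z' .$$

A loop inside one gadget has $Z_l=\lambda_0^{|l|}$. Any other loop contains $k\ge1$ original vertices. Being connected, it has at most $k(\Delta^2+5)$ edges. All gadget entries have modulus at most one, so $|Z_l|\le\eta^k$. The network thus has $c_3$-decay, and hence $c$-decay.

The prefactor $(\eta\alpha^2)^N$ can be approximated in polynomial time. A factor-two approximation of $|\mathcal Z|$ therefore yields a factor-three approximation of $|\mathcal Z'|$.

**Exact counting.** Let $\psi$ be a Boolean formula in $s$ variables with $a$ satisfying assignments. For an integer $0\le k\le2^s$, define a circuit by
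$$\mathcal C(0,\sigma)=\neg\psi(\sigma),\qquad\mathcal C(1,\sigma)=\mathbf 1[\sigma<k],$$
where $\sigma$ is read as a binary integer. The sum of $(-1)^{\mathcal C}$ over all inputs is $2(a-k)$. This sum is a contraction $\mathcal Z'$ of the kind above: use gate tensors, copy tensors, the vector $(1,1)$ on each input and the vector $(1,-1)$ on the output, and subdivide any parallel edges.

Suppose we know that $k_1\le a\le k_2$. Estimate $a-k_1$ and $k_2-a$ within a factor of three. If the first estimate is at most the second, then $a-k_1\le9(k_2-a)$, and we can discard the top tenth of the interval. Otherwise we can discard the bottom tenth. Rounding the endpoints inward to integers, we determine $a$ in $O(s)$ rounds. This solves #SAT. ∎
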